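# Asymptotically exact minimax error for low-tubal-rank tensor recovery under Gaussian noise and randomly located bounded sparse noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained tubal rank and sparsity model (CTSD) denoises a hyperspectral image by bounding the tubal rank of the clean image and the $l_0$ and $l_\infty$ norms of the sparse noise. We determine how accurate any denoiser can be when the sparse noise is randomly located, and how much the $l_\infty$ bound helps. The clean $n_1\times n_2\times n_3$ tensor has entries in $[0,1]$ and tubal rank at most $r$, and need not be incoherent. Each pixel is hit independently, with probability at most $\rho<1/2$, by an impulse of arbitrary sign and size at most $c$. Gaussian noise of known variance $\sigma^2$ is then added to every pixel.

Fix $\rho$ and $\sigma$, keep $c$ bounded below, and let $m=\min(n_1,n_2)/r\to\infty$. We prove that the minimax root mean squared error is asymptotic to $\arcsin(\rho/(1-\rho))/T(c)$, where $T(c)$ is given by an obstacle problem in the plane. Without the $l_\infty$ bound $T=\sqrt{\log m}/\sigma$, while $T\sim\log m/(c\log\log m)$ for fixed $c$. Our optimal estimator is not efficient in general. When $\log(n_1n_2n_3)=m^{o(1)}$, we give two randomized algorithms that cost $O(rn_1n_2n_3m^{\epsilon})$ operations, given precomputed scalar functions. The first is optimal within a factor $1+\epsilon$ if $rn_3=o(\log m/\log\log m)$. The second needs no such restriction and is optimal within a constant factor in mean absolute error.

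**Keywords:** Tensor tubal rank; Minimax error; Mixed noise; Bilateral random projections; Hyperspectral images

## 1. Introduction

A hyperspectral image (HSI) records one scene in many spectral bands. The sensor adds Gaussian noise to every pixel and gross errors, such as impulses, stripes and deadlines, to some of them. The observed cube is usually written as

$$\mathcal X=\mathcal L+\mathcal S+\mathcal N\in\mathbb R^{n_1\times n_2\times n_3},\tag{1}$$

with a clean part $\mathcal L$, a sparse part $\mathcal S$ and a Gaussian part $\mathcal N$.

Matrix-based denoisers [2] unfold the cube and separate a low-rank matrix from a sparse one, for example by GoDec [3]. Tensor-based denoisers use the tubal rank, which comes from the tensor singular value decomposition (t-SVD) [4]. When $\mathcal N=0$, convex programs recover an incoherent $\mathcal L$ exactly from randomly located errors [5,6].

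With Gaussian noise the picture is less complete. The bounds in [7,8] allow any support, but contain a term that does not vanish when a fixed fraction of the entries is corrupted. Vanishing errors are proved in [9,10] for outliers with symmetric signs. Real impulses need not be symmetric: a saturated pixel is never darker than the truth.

For a single location parameter, (1) is the mean-shift contamination model [11,12]. Kotekal and Gao [13] found its minimax rate up to constants for unbounded shifts. With $n$ observations and a fixed contamination level below $1/2$, that rate is $\sigma/\sqrt{\log n}$. Diakonikolas et al. treated vector means [14] and other noise laws [15]. The rate $\log\log n/\log n$ is known for other problems with bounded Gaussian means [16,17]. To our knowledge, the exact constant and the effect of a bound on the shifts have not been determined even for one parameter.

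### 1.1. Problems and motivations

Zhao et al. [1] proposed the CTSD model

$$\min_{\mathcal L,\mathcal S}\|\mathcal X-\mathcal L-\mathcal S\|_F^2\quad\text{s.t.}\quad \operatorname{rank}_t(\mathcal L)\le r,\ \ \|\mathcal S\|_0\le q,\ \ \|\mathcal S\|_\infty\le c.\tag{2}$$

They proved that proximal alternating minimization converges to a critical point of (2), and accelerated it by bilateral random tensor projections. In their convergence proof, the $l_\infty$ constraint serves to keep the iterates bounded. Two questions remain.

(1) *Statistical aspect:* How close to the clean image can any method come when a fixed fraction of the pixels carries impulses of arbitrary signs? Does the $l_\infty$ constraint carry information about $\mathcal L$?

(2) *Computational aspect:* How much of this accuracy can be reached by entrywise operations and a randomized t-SVD?

### 1.2. Contributions

We assume that $\mathcal L$ has entries in $[0,1]$, that impulses occur independently with probability at most $\rho<1/2$, and that $\sigma$ is known. The parameters $\rho,\sigma$ are fixed, $c$ is bounded below, and $m=\min(n_1,n_2)/r\to\infty$.

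- We find the minimax error with its exact constant for every such $c$ (Theorem 1). With $\alpha=\arcsin\frac{\rho}{1-\rho}$, it is asymptotic to
$$\frac{\alpha\,\sigma}{\sqrt{\log m}}\quad\text{if }c=\infty,\qquad\qquad \frac{\alpha\,c\,\log\log m}{\log m}\quad\text{if }c\text{ is fixed}.$$
The $l_\infty$ constraint therefore changes the rate. The transition occurs at $c\asymp\sigma\sqrt{\log m}$.
- When $\log(n_1n_2n_3)=m^{o(1)}$, we give two algorithms of cost $O(rn_1n_2n_3m^\epsilon)$, given precomputed scalar functions. One attains the constant within $1+\epsilon$ if $rn_3=o(\log m/\log\log m)$ (Theorem 2). The other attains the optimal order in mean absolute error without this restriction (Theorem 3).
- We show that the minimizers of (2), with $c$ and the outlier fraction fixed, can have an error bounded away from zero (Proposition 7).

Several tools are adapted from earlier work. The duality in the lower bound is in the spirit of [18]. Normal derivatives of Green functions govern classical Bernstein inequalities [19]. Tournaments of tests go back to Le Cam and Birgé [20], and the cancellation (13) is a form of Blackwell's approachability [21].

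### 1.3. Paper organization

Section 2 fixes the model and lists the cited results. Section 3 determines the minimax error. Section 4 analyzes the fast algorithms. Section 5 discusses CTSD and the scope of the results, and Section 6 concludes.

## 2. Notations and preliminaries

We write $e=(i,j,k)$ for a pixel and put

$$N=n_1n_2n_3,\qquad m=\min(n_1,n_2)/r,\qquad \Lambda=\log m.$$

For tensors we use the normalized quantities $\langle\mathcal A,\mathcal B\rangle=N^{-1}\sum_e\mathcal A_e\mathcal B_e$, $\|\mathcal A\|^2=\langle\mathcal A,\mathcal A\rangle$ and $\|\mathcal A\|_1=N^{-1}\sum_e|\mathcal A_e|$. The matrix spectral norm is $\|\cdot\|_2$. The variable $\xi$ is standard normal, $\gamma_s$ is the density of $s+\sigma\xi$, and $I_c=[-c,c]$. For $z\in\mathbb C$ we write $y=\operatorname{Im}z$.

The numbers $\sigma>0$, $\rho\in(0,1/2)$ and $c_0>0$ are fixed. The bound $c\in[c_0,\infty]$ may vary with the dimensions. Limits are taken as $m\to\infty$, uniformly in $c$, and inequalities are asserted for large $m$. Proofs use a small fixed $\varepsilon>0$, and constants $C$ may depend on $\sigma,\rho,c_0,\varepsilon$.

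**Definition 1.** (Tubal rank [4]) Apply the discrete Fourier transform to every tube $\mathcal L(i,j,:)$. The tubal rank $\operatorname{rank}_t(\mathcal L)$ is the largest rank of a frontal slice of the result.

By the t-SVD, a real tensor of tubal rank at most $r$ is a t-product $\mathcal U*\mathcal V$ of real tensors of sizes $n_1\times r\times n_3$ and $r\times n_2\times n_3$. This is a matrix product in which tubes are multiplied by circular convolution.

**Definition 2.** (Mixed noise model) In (1), $\mathcal L$ has entries in $[0,1]$ and tubal rank at most $r$. All entries of $\mathcal S$ and $\mathcal N$ are independent, $\mathcal N_e\sim N(0,\sigma^2)$, and $|\mathcal S_e|\le c$. Moreover $\mathbb P(\mathcal S_e\ne0)\le\rho$ outside an unknown set $\Gamma$ of at most $N\Lambda^{-4}$ pixels. The minimax errors over this class are

$$\mathrm{MAE}^*=\inf_{\hat{\mathcal L}}\sup\mathbb E\|\hat{\mathcal L}-\mathcal L\|_1,\qquad \mathrm{RMSE}^*=\inf_{\hat{\mathcal L}}\sup\big(\mathbb E\|\hat{\mathcal L}-\mathcal L\|^2\big)^{1/2}.$$

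The law of $\mathcal S_e$ may depend on $e$ and on $\mathcal L$. The set $\Gamma$ accommodates stripes and deadlines. Estimators may use $r,\rho,\sigma,c$.

**Definition 3.** (Resolution) For $\lambda\in(0,\infty]$, call a subharmonic function $u$ on $\mathbb C$ a *competitor* if

$$u\le0\ \text{ on }I_\lambda,\qquad u(z)\le\tfrac12\big(1+\operatorname{dist}(z,I_\lambda)^2\big)\ \text{ on }\mathbb C.$$

Let $u_\lambda$ be the supremum of all competitors, and set

$$\tau(\lambda)=\lim_{y\downarrow0}\frac{u_\lambda(iy)}y,\qquad T(c)=\frac{\sqrt\Lambda}\sigma\,\tau\Big(\frac c{\sigma\sqrt\Lambda}\Big).$$

Lemma 1 shows that the limit exists. We use the following known results.

**Proposition 1.** [22] If $f$ is entire, real on $\mathbb R$, and $|f(z)|\le e^{|y|}$, then $f'^2+f^2\le1$ on $\mathbb R$. Hence $\arcsin f$ is 1-Lipschitz, and $f(a)-f(-a)\le2\sin a$ for $0\le a\le\pi/2$.

**Proposition 2.** [23, Theorem 4.4.2] If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-2\varphi}<\infty$, then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|f|^2e^{-2\varphi}$.

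**Proposition 3.** [24] Let $h$ be entire and real on $\mathbb R$. Suppose that $K_s=(\pi\sigma^2)^{-1}\int_{\mathbb C}|h(z)|^2e^{-|z-s|^2/\sigma^2}$ is finite for all real $s$. Then a real function $\psi$ satisfies $\mathbb E\psi(s+\sigma\xi)=h(s)$ and $\mathbb E\psi(s+\sigma\xi)^2=K_s$ for all real $s$.

Here $\psi$ is obtained by sending $(z-s)^j$ to the Hermite polynomial $\sigma^j\mathrm{He}_j((x-s)/\sigma)$. It does not depend on $s$, because the Laplace transform is injective.

**Proposition 4.** [25] A list of $n$ real polynomials of degree at most $k$ in $D\le n$ variables has at most $(8ekn/D)^D$ sign patterns in $\{-1,0,1\}^n$.

**Proposition 5.** [26] Let $Z_j$ be independent centered $n_1\times n_2$ complex matrices with $\|Z_j\|_2\le a$. Let $v$ bound the norms of $\sum\mathbb EZ_jZ_j^H$ and $\sum\mathbb EZ_j^HZ_j$. Then $\mathbb P(\|\sum Z_j\|_2\ge x)\le(n_1+n_2)\exp(-x^2/(2v+2ax/3))$.

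**Proposition 6.** [27, Theorems 9.1 and 9.2] Let $V_1$ contain the first $R$ right singular vectors of a complex matrix $Y$, and let $s_{R+1}$ be its next singular value. Suppose that $V_1^HA$ is invertible, and let $P$ be the orthogonal projector onto the range of $(YY^H)^kYA$. Then

$$\|(I-P)Y\|_2\le\big(1+\|A\|_2\|(V_1^HA)^{-1}\|_2\big)^{1/(2k+1)}s_{R+1}.$$

## 3. The minimax error

**Theorem 1.** *In the model of Definition 2, fix $\sigma>0$, $0<\rho<1/2$ and $c_0>0$, and let $\alpha=\arcsin\frac\rho{1-\rho}$. As $m\to\infty$, uniformly in the dimensions and in $c\in[c_0,\infty]$,*

$$\mathrm{MAE}^*=(1+o(1))\frac\alpha{T(c)},\qquad\mathrm{RMSE}^*=(1+o(1))\frac\alpha{T(c)}.\tag{3}$$

**Remark 1.** Lemma 1(d) below gives $T(c)\sim\sqrt\Lambda/\sigma$ when $c/\sqrt\Lambda\to\infty$, and $T(c)\sim\Lambda/(c\log\Lambda)$ when $c$ is fixed. In general, the $l_\infty$ bound divides the minimax error by $\tau(c/(\sigma\sqrt\Lambda))$. This factor stays away from 1 if and only if $c=O(\sqrt\Lambda)$.

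The idea is that $T(c)$ is the highest frequency at which a function can oscillate near 0, if it is bounded by 1 on $I_c$ and has an unbiased estimator of variance about $m$ there. Section 3.2 shows that no higher frequency is possible. Sections 3.3 and 3.4 show that this frequency is available and suffices for the whole tensor.

### 3.1. Properties of the resolution

**Lemma 1.** *The function $u=u_\lambda$ is a competitor, $u(\bar z)=u(z)$, and $u\ge|y|$. Moreover:*

*(a) If $[x-\varrho,x+\varrho]\subset I_\lambda$ and $\varrho\le1$, then $u(z)\le2|z-x|/\varrho$ for $|z-x|\le\varrho/4$.*

*(b) With $\varrho=\min(\lambda,1)$ and an absolute constant $C_0$, we have $\big|u(z)-\tau(\lambda)|y|\big|\le C_0\tau(\lambda)|y||z|/\varrho$ for $|z|\le\varrho/8$.*

*(c) If $\lambda_1\le\lambda$, $\operatorname{dist}(z,I_\lambda)\le d$ and $\lambda_1+d<1$, then $u(z)\le\log(3+2d/\lambda_1)/\log(1/\lambda_1)$.*

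*(d) The function $\tau$ is nonincreasing, $\lambda\tau(\lambda)$ is nondecreasing, and $\tau(\infty)=1$. For finite $\lambda$,*

$$1<\tau(\lambda)\le1+\frac4{\sinh\pi\lambda},\qquad\text{and}\qquad\tau(\lambda)\sim\frac1{2\lambda\log(1/\lambda)}\ \text{ as }\lambda\to0.$$

**Proof.** The family of competitors is invariant under conjugation and contains $|y|$. Let $D=\{z:\operatorname{dist}(z,I_\lambda)<1\}$. Let $V$ be the bounded harmonic function on $D\setminus I_\lambda$ with boundary values 0 on $I_\lambda$ and 1 on $\partial D$. It is continuous on $\bar D$, and every competitor is at most $V$ there. The upper semicontinuous regularization of $u$ is therefore a competitor, so it equals $u$.

On a disc inside $\{V<1/2\}\setminus I_\lambda$, the Poisson modification of $u$ is at most $V$ and is again a competitor. Hence $u$ is harmonic on $\{V<1/2\}\setminus I_\lambda$.

(a) On each half-disc of radius $\varrho$ about $x$, $V$ is at most the harmonic measure of the arc. This is at most $\frac4\pi\operatorname{artanh}(|z-x|/\varrho)$, which gives the bound for $V$ and hence for $u$.

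(b) By the bound on $V$ just proved, $u$ is harmonic and nonnegative on the upper half-disc of radius $\varrho/4$, and vanishes continuously on its diameter. By reflection, $u(se^{i\vartheta})=\sum_{k\ge1}a_ks^k\sin k\vartheta$ there. Since $|\sin k\vartheta|\le k\sin\vartheta$, the formula for Fourier coefficients gives $|a_k|\le ka_1(4/\varrho)^{k-1}$. Thus $|u-a_1y|\le a_1y\sum_{k\ge2}k^2(4s/\varrho)^{k-1}$. This proves (b), with $\tau=a_1$.

(c) The Green function of $I_\lambda$ is $G_\lambda(z)=\log|w|$, where $z/\lambda=(w+w^{-1})/2$ and $|w|\ge1$. Its normal derivative at 0 is $1/\lambda$, and

$$\log(|z|/\lambda)\le G_\lambda(z)\le\log\big(3+2\operatorname{dist}(z,I_\lambda)/\lambda\big).\tag{4}$$

Take a subinterval of $I_\lambda$ of half-length $\lambda_1$ that contains the point nearest to $z$. On the unit circle about its center, $u\le1$. By the maximum principle, inside this circle $u$ is at most the Green function of the subinterval divided by $\log(1/\lambda_1)$. Now apply (4).

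(d) The family of competitors shrinks as $\lambda$ grows. For $s\ge1$, the function $u_\lambda(z/s)$ is a competitor for $s\lambda$. These facts give the two monotonicity statements.

On the rectangle $|x|<\lambda$, $0<y<1$, comparison of boundary values gives

$$u-y\le\frac2\pi\sum_\pm\arctan\frac{\sin\pi y}{\sinh\pi(\lambda\pm x)}.$$

This proves the upper bound on $\tau$, and with it $\tau(\infty)=1$.

For finite $\lambda$, a small multiple of $G_\lambda$ is a competitor, so $u>0$ on $\mathbb R\setminus I_\lambda$. On the upper half of a thin neighborhood of $I_\lambda$, the function $u-y$ is therefore harmonic, nonnegative and not identically zero. It is thus positive, and so is its first sine coefficient $\tau-1$.

For $\lambda<s$, the maximum principle on $|z|<s$ gives $\tau\le(1+s^2)/(2\lambda\log(s/\lambda))$. For $\lambda\le1$, (4) gives $G_\lambda\le\log(3/\lambda)+\operatorname{dist}(z,I_\lambda)$, so $G_\lambda/(2+2\log(3/\lambda))$ is a competitor. Letting $\lambda\to0$ and then $s\to0$ proves the asymptotic formula. □

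Put $U(z)=\Lambda u_\lambda(z/(\sigma\sqrt\Lambda))$ with $\lambda=c/(\sigma\sqrt\Lambda)$. This is the largest subharmonic function with

$$U\le0\ \text{ on }I_c,\qquad U(z)\le\frac\Lambda2+\frac{\operatorname{dist}(z,I_c)^2}{2\sigma^2}.\tag{5}$$

With $T=T(c)$ and $\ell=\min(c,\sigma\sqrt\Lambda)$, Lemma 1 gives

$$\big|U(z)-T|y|\big|\le C_0T|y|\frac{|z|}\ell\quad\text{for }|z|\le\frac\ell8,\tag{6}$$

$$\frac{\sqrt\Lambda}\sigma\le T\le C\Lambda,\qquad T\ell\ge\frac\Lambda{C\log\Lambda}.\tag{7}$$

### 3.2. The lower bound

**Lemma 2.** *Let $\epsilon>0$. There are $\beta\in[(1-\epsilon)\alpha/T(c),1/2]$ and random variables $S_\pm$ with $|S_\pm|\le c$ and $\mathbb P(S_\pm\ne0)\le\rho$, such that the densities $p_\pm$ of $\pm\beta+S_\pm+\sigma\xi$ satisfy $\chi^2(p_+\|p_-)=o(1/m)$.*

**Proof.** Choose $\lambda_0$ with $\tau(\lambda_0)\le1+\varepsilon$, and put

$$c'=(1-\varepsilon)\min(c,\lambda_0\sigma\sqrt\Lambda),\quad T'=(1+\varepsilon)T(c'),\quad a=\arcsin((1-2\varepsilon)\sin\alpha),\quad\beta=\frac a{T'}.$$

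Lemma 1(d) gives $T'\le(1+\varepsilon)^2T(c)/(1-\varepsilon)$. So $\beta$ is large enough when $\varepsilon$ is small, and $\beta\to0$.

Take a grid in $I_{c'}$ that contains both endpoints, has spacing at most $\sigma$, and has $K=O(\sqrt\Lambda)$ points. Let $\mu$ be the average of $\gamma_s$ over the grid. Any $\gamma_s$ with $s\in I_{c'}$ is at most $e^{1/8}$ times a weighted geometric mean of the densities at the two neighboring grid points. Hence $\gamma_s\le2K\mu$.

For probability measures $\nu_\pm$ on $I_{c'}$, consider

$$p_\pm=(1-\rho)\gamma_{\pm\beta}+(1-\varepsilon)\rho\int\gamma_s\,d\nu_\pm(s)+\varepsilon\rho\mu.$$

These densities have the required form, because $c'+\beta\le c$. Since $p_-\ge\varepsilon\rho\mu$, it suffices to make the norm of $p_+-p_-$ in $L^2(1/\mu)$ smaller than $\delta_0=1/(\Lambda\sqrt m)$.

Suppose that this is impossible along a sequence with $m\to\infty$. The differences $p_+-p_-$ form a convex set. Separating it from 0 gives $\psi$ with $\int\psi^2\mu=1$ and $\int\psi(p_+-p_-)\ge\delta_0$ for all $\nu_\pm$.

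The function $g(z)=\int\psi\gamma_z$ is entire. We have $\int|\gamma_z|^2/\gamma_s=e^{|z-s|^2/\sigma^2}$, so the Cauchy–Schwarz inequality gives

$$|g(z)|\le\sqrt{2K}\exp\big(\operatorname{dist}(z,I_{c'})^2/2\sigma^2\big).$$

Let $M_+$ and $M_-$ be the maximum and minimum of $g$ on $I_{c'}$. Placing $\nu_+$ at a minimum point and $\nu_-$ at a maximum point yields

$$(1-\rho)\big(g(\beta)-g(-\beta)\big)\ge(1-\varepsilon)\rho(M_+-M_-)+\delta_0.$$

In particular $M_+-M_-\ge\delta_0$. Set $\tilde g=(2g-M_+-M_-)/(M_+-M_-)$. Then

$$\tilde g(\beta)-\tilde g(-\beta)\ge2(1-\varepsilon)\sin\alpha>2\sin a.\tag{8}$$

Also $|\tilde g|\le1$ on $I_{c'}$, and $4\sqrt{2K}/\delta_0\le m^{(1+\varepsilon)/2}$. Hence $(1+\varepsilon)^{-1}\log|\tilde g|$ satisfies (5) for $c'$, and is at most the corresponding $U$.

By (6) and (7) for $c'$, we get $|\tilde g(z/T')|\le e^{(1+o(1))|y|}$ locally uniformly. By Montel's theorem, a subsequence converges to an entire function $f$, real on $\mathbb R$, with $|f|\le e^{|y|}$. The middle term of (8) is a constant, so $f(a)-f(-a)>2\sin a$. This contradicts Proposition 1. □

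**Proof of the lower bound in Theorem 1.** By symmetry assume $n_1\le n_2$. Split the row indices into $r$ groups of size at most $\lceil m\rceil$. Draw an independent uniform sign for each group and each pair $(j,k)$. On the corresponding block of pixels, put $\mathcal L_e=\frac12\pm\beta$ and let the $\mathcal S_e$ be independent copies of $S_\pm$. Every Fourier slice has at most $r$ distinct rows, so $\operatorname{rank}_t(\mathcal L)\le r$.

Different blocks are independent. By Lemma 2, the two possible laws of a block have total variation distance $o(1)$. Since $|x-\beta|+|x+\beta|\ge2\beta$, every estimator has expected absolute error at least $(1-o(1))\beta$ at each pixel. Finally, $\mathrm{RMSE}^*\ge\mathrm{MAE}^*$ and $\epsilon$ is arbitrary. □

### 3.3. The entrywise nonlinearities

We now construct the scalar functions that replace hard thresholding. Put $B=\exp(\Lambda/\sqrt{\log\Lambda})=m^{o(1)}$.

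**Definition 4.** (Admissible function) The *mean* of a function $\psi$ is $g(s)=\mathbb E\psi(s+\sigma\xi)$. We call $\psi$ *admissible* if $|\psi|\le m^{1-\varepsilon/2}$ and, for $|s|\le c+1$,

$$\mathbb E\psi(s+\sigma\xi)^2\le m^{1-\varepsilon/2},\qquad|g(s)|\le B.$$

We also need a smoothed sign function, the primitive of the Fejér kernel:

$$H(x)=\frac1\pi\int_0^x\Big(\frac{\sin(t/2)}{t/2}\Big)^2dt.$$

It is odd and increasing, with $H(\infty)=1$.

**Lemma 3.** *Let $0<\varepsilon<1/8$ and $\omega_0=(1-4\varepsilon)T(c)$. The following hold with uniform error terms.*

*(i) For $0<\omega\le\omega_0$, there is an admissible $\psi_\omega$ whose mean satisfies $g(s)=\sin\omega s+o(1)$ for $|s|\le\pi/\omega$, and $|g(s)|\le1+o(1)$ for $|s|\le c+\pi/\omega$.*

*(ii) There is an admissible $\psi$ whose mean satisfies $g(s)=H(\omega_0s)+o(1)$ for $|s|\le c$.*

**Proof.** In (ii) write $\omega=\omega_0$. If $\omega\le(1-\varepsilon)\sqrt\Lambda/\sigma$, take respectively

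$$e^{\sigma^2\omega^2/2}\sin\omega x\qquad\text{and}\qquad\frac2\pi\int_0^{\omega}\Big(1-\frac t\omega\Big)e^{\sigma^2t^2/2}\,\frac{\sin tx}t\,dt.$$

Their means are exactly $\sin\omega s$ and $H(\omega s)$. The second function differs from $H(\omega x)$ by at most $\int_0^\omega(e^{\sigma^2t^2/2}-1)\,dt/t$. So both are bounded by $(1+\Lambda)m^{(1-\varepsilon)/2}$, and both are admissible.

Otherwise $\tau(c/(\sigma\sqrt\Lambda))>1+\varepsilon$. Then $c=O(\sqrt\Lambda)$ by Lemma 1(d), and $1/\omega=O(\Lambda^{-1/2})$.

*Step 1: an entire function.* Let $f_0(z)=\sin\omega z$ in (i), and $f_0(z)=(\sin(\omega z/2)/(\omega z/2))^2$ in (ii). In both cases $|f_0|\le e^{\omega_0|y|}$. Put

$$f(z)=f_0(z)e^{-\sqrt\Lambda z^2/\ell^2},\qquad\varphi(z)=(1-\varepsilon)U\Big(\frac z{1+\varepsilon}\Big).$$

By (6), there is $\kappa=\kappa(\varepsilon)>0$ such that $\varphi\ge(1-3\varepsilon)T|y|$ for $|z|\le2\kappa\ell$. On this disc,

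$$\log|f|-\varphi\le-\varepsilon T|y|+\frac{\sqrt\Lambda(2y^2-|z|^2)}{\ell^2}\le-\frac{\sqrt\Lambda|z|^2}{\ell^2},$$

because $T\ell/\sqrt\Lambda\to\infty$ by (7).

Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 for $|z|\le\kappa\ell$ and to 0 for $|z|\ge2\kappa\ell$, with $|\nabla\chi|\le C/\ell$. Then $|\chi f|\le e^\varphi$ and $|f\bar\partial\chi|\le C\ell^{-1}e^{\varphi-\kappa^2\sqrt\Lambda}$. Proposition 2 gives $v$ with

$$\bar\partial v=f\bar\partial\chi,\qquad\int|v|^2e^{-2\varphi}(1+|z|^2)^{-2}\le Ce^{-2\kappa^2\sqrt\Lambda}.$$

Averaging $v(z)$ with $\overline{v(\bar z)}$, we may take $v$ real on $\mathbb R$. The function $h_0=\chi f-v$ is entire.

Let $\varphi^*(z)$ be the supremum of $\varphi$ on the disc $D_z$ of radius $\Lambda^{-2}$ about $z$. Averaging the Cauchy–Pompeiu formula over radii gives

$$|v(z)|\le C\big(\Lambda^2\|v\|_{L^2(D_z)}+\Lambda^{-2}\|\bar\partial v\|_{L^\infty(D_z)}\big)\le\Lambda^{-10}(2+|z|)^2e^{\varphi^*(z)}.\tag{9}$$

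Define $h=h_0$ in (i), and $h(z)=\frac\omega\pi\int_0^zh_0$ in (ii).

*Step 2: values on the real line.* For $|s|\le(1+\varepsilon/2)c$, the point $s/(1+\varepsilon)$ is at distance at least $\varepsilon c/4$ from the ends of $I_c$. Lemma 1(a) then gives $\varphi^*(s)\le1$. By (9),

$$h_0(s)=\chi_1(s)f_0(s)+O(\Lambda^{-9}),\qquad\chi_1(s)=\chi(s)e^{-\sqrt\Lambda s^2/\ell^2}\in[0,1].$$

Moreover $\chi_1(x/\omega)\to1$ uniformly for bounded $x$. Thus $h$ has the values required of $g$ in (i). It also has those required in (ii), by dominated convergence and $\omega c\Lambda^{-9}\to0$.

For $|s|\le c+1$, apply Lemma 1(c) with $\lambda_1=c_0/(\sigma\sqrt\Lambda)$ and $d=2/(\sigma\sqrt\Lambda)$. It gives $\varphi^*(s)=O(\Lambda/\log\Lambda)$, so $|h(s)|\le B/2$.

*Step 3: the second moment.* The function $\operatorname{dist}(\cdot,I_c)$ is nondecreasing along rays from 0. So (5) and (9) give, in both cases,

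$$|h(z)|^2\le C\Lambda^2(2+|z|)^6\,m^{1-\varepsilon}\exp\Big(\frac{(1-\varepsilon)(\operatorname{dist}(z,I_c)+1)^2}{\sigma^2}\Big).\tag{10}$$

For $|s|\le c+1$ we have $\operatorname{dist}(z,I_c)\le|z-s|+1$. Proposition 3 now yields a function with mean $h$ and second moment at most $\Lambda^Cm^{1-\varepsilon}$ at these $s$. Clip it at $\pm m^{1-\varepsilon/2}$. This changes its mean at these $s$ by at most $\Lambda^Cm^{-\varepsilon/2}=o(1)$, and makes it admissible. □

### 3.4. The optimal estimator and its accuracy analysis

All our estimators use one iteration, which alternates an entrywise step with a denoising map $\Pi$. The map may be randomized, and its outputs have entries in $[0,1]$. Put

$$\delta=\Lambda^{-5},\qquad\eta=\delta/B^2,\qquad J=\lceil B^2/\delta^2\rceil,\qquad p=\delta/(JB).$$

The numbers $1/\eta$, $J$ and $1/p$ are all $m^{o(1)}$.

> **Algorithm 1** Basic iteration.
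>
> **Input:** $\mathcal X$, an admissible $\psi$, and a map $\Pi$. Start from $\mathcal Z^0=0$.
>
> For $t=0,\dots,J-1$:
> 1. Choose $a_e^t\in[-1,1]$ and $z_e^t\in[0,1]$ using only the earlier steps.
> 2. Select each pixel that has never been selected, independently with probability $p$.
> 3. Put $\mathcal Y_e^t=p^{-1}a_e^t\psi(\mathcal X_e-z_e^t)$ at the pixels just selected, and $\mathcal Y^t_e=0$ elsewhere.
> 4. Update $\mathcal Z^{t+1}=\Pi(\mathcal Z^t+\eta\mathcal Y^t)$.

**Definition 5.** (Protected tensor) The map $\Pi$ *protects* a tensor $\mathcal F$ with entries in $[0,1]$ if

$$\mathbb E\|\Pi(\mathcal A+\mathcal E)-\mathcal F\|^2\le\|\mathcal A-\mathcal F\|^2+m^{-\varepsilon/13}\tag{11}$$

for every fixed $\mathcal A$ with $\|\mathcal A\|_\infty\le2$, and every $\mathcal E$ with independent centered entries whose variances and absolute values are at most $m^{1-\varepsilon/3}$.

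**Lemma 4.** *Let $P_e$ be the law of $\mathcal X_e$, and let $\mathcal G_e^t=a_e^t\int\psi(x-z_e^t)\,dP_e(x)$. If $\Pi$ protects $\mathcal F$, then*

$$\frac1J\sum_{t<J}\mathbb E\langle\mathcal G^t,\mathcal F-\mathcal Z^t\rangle\le3\delta.$$

**Proof.** Condition on the earlier selections, the randomness used so far by $\Pi$, and the values of the pixels already selected. The other pixels remain independent with their original laws. The conditional mean $\mathcal G_0^t$ of $\mathcal Y^t$ therefore equals $\mathcal G^t$ on those pixels and vanishes elsewhere.

Since $|\mathcal L_e+\mathcal S_e-z_e^t|\le c+1$, admissibility gives $|\mathcal G_e^t|\le B$. It also shows that $\mathcal A=\mathcal Z^t+\eta\mathcal G_0^t$ and $\mathcal E=\eta(\mathcal Y^t-\mathcal G_0^t)$ meet the conditions of Definition 5. Hence

$$\mathbb E\|\mathcal Z^{t+1}-\mathcal F\|^2\le\mathbb E\|\mathcal Z^t-\mathcal F\|^2-2\eta\,\mathbb E\langle\mathcal G_0^t,\mathcal F-\mathcal Z^t\rangle+\eta^2B^2+m^{-\varepsilon/13}.$$

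Summing over $t$ bounds the average inner product by

$$\frac1{2\eta J}+\frac{\eta B^2}2+\frac{m^{-\varepsilon/13}}{2\eta}\le2\delta.$$

Replacing $\mathcal G_0^t$ by $\mathcal G^t$ costs at most $BJp=\delta$. □

To reach the exact constant, we apply this iteration to the level sets of $\mathcal L$. Take $\varepsilon$ so small that $\alpha+3\varepsilon\le\pi/2$, and put

$$w=\frac\varepsilon{\omega_0},\qquad b=\frac{\alpha+3\varepsilon}{\omega_0},\qquad\Theta=w\mathbb Z\cap[0,1].$$

By (7), $|\Theta|=O(\Lambda)$.

> **Algorithm 2** Tournament estimator.
>
> **Input:** $\mathcal X$ and a map $\Pi_\theta$ for each $\theta\in\Theta$.
>
> 1. For each pair $\theta_\pm=z\pm d$ in $\Theta$ with $d>b$, let $\omega=\min(\omega_0,\pi/(2d))$. Run two copies $\mathcal Z_\pm^t$ of Algorithm 1, with the same selections, the function $\psi_\omega$, the maps $\Pi_{\theta_\pm}$, and $z_e^t=z$.
> 2. In these runs, let $\mathcal W^t=\mathcal Z_+^t/(\mathcal Z_+^t+\mathcal Z_-^t)$ entrywise, with $0/0=1/2$. Use $a_e^t=1-\mathcal W_e^t$ in the copy $+$, and $a_e^t=-\mathcal W_e^t$ in the copy $-$.
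> 3. At pixel $e$, the level $\theta_+$ wins if the time average $\bar{\mathcal W}_e$ exceeds $1/2$. Otherwise $\theta_-$ wins.
> 4. Let $\hat{\mathcal L}_e$ be the midpoint of the smallest and largest undefeated levels, or $1/2$ if there are none.

**Lemma 5.** *Suppose that each $\Pi_\theta$ protects a tensor $\mathcal F_\theta$ with*

$$\mathcal F_{\theta,e}\ge\tfrac12\ \text{ if }|\mathcal L_e-\theta|\le w,\qquad\mathcal F_{\theta,e}\le\tfrac1m\ \text{ if }|\mathcal L_e-\theta|>2w.\tag{12}$$

*Then $|\hat{\mathcal L}_e-\mathcal L_e|\le b+w$ outside an expected fraction $O(\Lambda^{-3})$ of the pixels. Consequently,*

$$\big(\mathbb E\|\hat{\mathcal L}-\mathcal L\|^2\big)^{1/2}\le(1+o(1))\frac{\alpha+4\varepsilon}{(1-4\varepsilon)T(c)}.$$

**Proof.** Fix a pair, and put $g_e=\mathbb E\psi_\omega(\mathcal X_e-z)$. We have $\omega d\in[\alpha+3\varepsilon,\pi/2]$ and $2w\omega\le2\varepsilon$. So if $|\mathcal L_e-\theta_\pm|\le2w$, then

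$$\pm\,\omega(\mathcal L_e-z)\in[\alpha+\varepsilon,\ \pi-\alpha-\varepsilon].$$

For these pixels Lemma 3(i) gives $|g_e|\le2$. If also $e\notin\Gamma$, it gives

$$\pm g_e\ge(1-\rho)\sin(\alpha+\varepsilon)-\rho-o(1)\ge a_0$$

for a constant $a_0>0$, because $(1-\rho)\sin\alpha=\rho$.

The choice of $\mathcal W^t$ ensures that, entrywise,

$$(1-\mathcal W^t)\mathcal Z_+^t-\mathcal W^t\mathcal Z_-^t=0.\tag{13}$$

Add the conclusions of Lemma 4 for the two copies. By (13) the terms containing $\mathcal Z_\pm^t$ cancel, and

$$\frac1N\sum_e g_e\,\mathbb E\big[\mathcal F_{\theta_+,e}(1-\bar{\mathcal W}_e)-\mathcal F_{\theta_-,e}\bar{\mathcal W}_e\big]\le6\delta.\tag{14}$$

Let $\theta(e)$ be a grid point within $w$ of $\mathcal L_e$. Consider the term of (14) that belongs to a pixel $e$ and a level $\theta\in\{\theta_+,\theta_-\}$, before taking expectations.

- If $|\mathcal L_e-\theta|>2w$, the term is at least $-B/m$.
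- If $|\mathcal L_e-\theta|\le2w$ and $e\in\Gamma$, it is at least $-2$. Let $\pi_\theta$ be the fraction of all pixels that are of this kind.
- In the remaining case it is nonnegative. It is at least $a_0/4$ if $\theta=\theta(e)$ and $\theta$ loses at $e$.

The expected fraction of pixels $e\notin\Gamma$ at which $\theta(e)$ loses this match is therefore at most $C(\delta+\pi_{\theta_+}+\pi_{\theta_-})$. We have $\sum_\theta\pi_\theta\le5\Lambda^{-4}$. Summing over all pairs and adding $\Gamma$, we find that $\theta(e)$ is defeated on an expected fraction at most $C(|\Theta|^2\delta+|\Theta|\Lambda^{-4})=O(\Lambda^{-3})$.

Any two undefeated levels differ by at most $2b$. So the error is at most $b+w$ wherever $\theta(e)$ is undefeated, and at most 1 elsewhere. Finally, $\Lambda^{-3}=o(b^2)$ by (7). □

**Proof of the upper bound in Theorem 1.** Let $\mathbb K_\theta$ be the convex hull of the indicator tensors of the sets $\{e:|\mathcal L'_e-\theta|\le w\}$, where $\operatorname{rank}_t(\mathcal L')\le r$. Let $\Pi_\theta$ be the Euclidean projection onto $\mathbb K_\theta$. The indicator $\mathcal F$ belonging to $\mathcal L$ satisfies (12). We check that it is protected.

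The entries of $\mathcal L'=\mathcal U*\mathcal V$ are quadratic polynomials in $r(n_1+n_2)n_3\le2N/m$ variables. An indicator is determined by the signs of the $2N$ polynomials $\mathcal L'_e-\theta\pm w$. By Proposition 4, there are at most $\exp(CN\Lambda/m)$ indicators.

Symmetrize $\mathcal E$ with random signs, condition on its absolute values, and apply the sub-Gaussian maximal inequality. This gives

$$\mathbb E\max_{\mathcal Z\in\mathbb K_\theta}\langle\mathcal E,\mathcal Z\rangle\le C\sqrt{\Lambda/m}\ \mathbb E\|\mathcal E\|\le C\sqrt\Lambda\,m^{-\varepsilon/6}.$$

The projection $\mathcal Z=\Pi_\theta(\mathcal A+\mathcal E)$ satisfies $\|\mathcal Z-\mathcal F\|^2\le\langle\mathcal A+\mathcal E-\mathcal F,\mathcal Z-\mathcal F\rangle$. Therefore

$$\|\mathcal Z-\mathcal F\|^2\le\|\mathcal A-\mathcal F\|^2+2\langle\mathcal E,\mathcal Z-\mathcal F\rangle.$$

Taking expectations proves (11). Apply Lemma 5 and let $\varepsilon\to0$. Since $\mathrm{MAE}^*\le\mathrm{RMSE}^*$, this completes the proof of (3). □

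## 4. Fast algorithms and their accuracy analysis

We do not know how to project onto $\mathbb K_\theta$ efficiently. We now replace this projection by a power-iteration form of the bilateral random projections in [1,3].

> **Algorithm 3** Inexact t-SVD.
>
> **Input:** a tensor, $R=\lceil rm^{\varepsilon/6}\rceil$, and $k=\lceil4\log N\rceil$.
>
> 1. Apply the unitary Fourier transform to all tubes.
> 2. For each frontal slice $Y$, draw a standard complex Gaussian matrix $A$ of size $n_2\times R$. Replace $Y$ by its orthogonal projection onto the range of $(YY^H)^kYA$.
> 3. Transform back, take real parts, and clip the entries to $[0,1]$.

One call costs $O(RN\log N)$ arithmetic operations. The functions of Lemma 3 do not depend on the data. We regard them as precomputed, and count one evaluation as one operation.

**Theorem 2.** *In the setting of Theorem 1, assume $\log N=m^{o(1)}$ and $rn_3=o(\Lambda/\log\Lambda)$. For every $\epsilon>0$ and sufficiently small $\varepsilon$, Algorithm 2 with Algorithm 3 as each $\Pi_\theta$ uses $O(rNm^\epsilon)$ operations. For large $m$ it satisfies*

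$$\big(\mathbb E\|\hat{\mathcal L}-\mathcal L\|^2\big)^{1/2}\le(1+\epsilon)\frac\alpha{T(c)}.$$

**Theorem 3.** *In the setting of Theorem 1, assume $\log N=m^{o(1)}$. Run Algorithm 1 with Algorithm 3 as $\Pi$, with $a_e^t=1$ and $z_e^t=\mathcal Z_e^t$, and with the function of Lemma 3(ii) for the bound $c+1$. Output $\hat{\mathcal L}=J^{-1}\sum_{t<J}\mathcal Z^t$. For every $\epsilon>0$ and sufficiently small $\varepsilon$, this uses $O(rNm^\epsilon)$ operations. For large $m$ it satisfies*

$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|_1\le\frac{(1+\epsilon)\,\pi\rho}{(1-2\rho)\,T(c+1)}\le(1+\epsilon)\,\pi\,\frac{1-\rho}{1-2\rho}\Big(1+\frac1c\Big)\frac\alpha{T(c)}.\tag{15}$$

**Remark 2.** The rank condition of Theorem 2 holds for matrices ($n_3=1$) of bounded rank. An example is the pixels-by-bands matrix of an HSI that is a linear mixture of boundedly many endmembers. In Theorem 3 the errors lie in $[-1,1]$, so the mean squared error also tends to zero.

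Both proofs rest on the next lemma.

**Lemma 6.** *If $\log N=m^{o(1)}$, then Algorithm 3 protects every $\mathcal F$ with entries in $[0,1]$ and tubal rank $r'\le rm^{o(1)}$.*

**Proof.** Let $\tilde A_j,\tilde E_j,\tilde F_j$ be the unitary Fourier slices of $\mathcal A,\mathcal E,\mathcal F$. Put $\zeta^2=RN^{-1}\sum_j\|\tilde E_j\|_2^2$ and $M=m^{1-\varepsilon/3}$. Apply Proposition 5 to each $\tilde E_j$, with $v=M\max(n_1,n_2)$ and $a=M/\sqrt{n_3}$. Integrating the tail bound gives

$$\mathbb E\zeta^2\le CR\log^2N\Big(\frac M{\min(n_1,n_2)}+\frac{M^2}N\Big)\le m^{-\varepsilon/6+o(1)}.$$

In Proposition 6, $V_1^HA$ is a square complex Gaussian matrix. The norm of each row of its inverse is distributed as the reciprocal modulus of a standard complex Gaussian. A union bound and Markov's inequality show that, with probability at least $1-1/N$, all slices satisfy $\|(V_1^HA)^{-1}\|_2\le N^{5/2}$ and $\|A\|_2\le N^2$. On this event the factor in Proposition 6 is at most 2. The projector $P_j$ used for slice $j$ then satisfies

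$$\|(I-P_j)\tilde A_j\|_2\le2s_{R+1}(\tilde A_j+\tilde E_j)+\|\tilde E_j\|_2\le\frac{2\|\tilde A_j\|_F}{\sqrt R}+3\|\tilde E_j\|_2.$$

We drop the index $j$. Orthogonality and the expansion of a square give

$$\|P(\tilde A+\tilde E)-\tilde F\|_F^2=\|P(\tilde A-\tilde F)+P\tilde E\|_F^2+\|(I-P)\tilde F\|_F^2,$$

$$\|(I-P)\tilde F\|_F^2\le\|(I-P)(\tilde A-\tilde F)\|_F^2+2\sqrt{r'}\,\|(I-P)\tilde A\|_2\|\tilde F\|_F.$$

Also $\|P\tilde E\|_F^2\le R\|\tilde E\|_2^2$. Taking real parts and clipping do not increase the distance to $\mathcal F$. Summing over the slices and using the Cauchy–Schwarz inequality, we obtain

$$\|\Pi(\mathcal A+\mathcal E)-\mathcal F\|^2\le\|\mathcal A-\mathcal F\|^2+6\zeta+\zeta^2+2\sqrt{r'/R}\,(4+3\zeta).$$

Outside the event the left side is at most 1. The expected excess is therefore at most $m^{-\varepsilon/12+o(1)}$, which proves (11). □

**Proof of Theorem 2.** Let $D=\lceil2w^{-2}\log(2m)\rceil=O(\Lambda^3)$, and define

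$$Q_\theta(x)=\mathbb P\big(|\mathrm{Bin}(D,x)/D-\theta|\le3w/2\big),\qquad0\le x\le1.$$

This is a polynomial of degree at most $D$ with values in $[0,1]$. By Hoeffding's inequality, $\mathcal F_{\theta,e}=Q_\theta(\mathcal L_e)$ satisfies (12).

The mode-1 unfolding of $\mathcal L$ has rank at most $rn_3$. Expanding in monomials shows that the same unfolding of $\mathcal F_\theta$ has rank at most $(D+1)^{rn_3}=m^{o(1)}$. This also bounds the tubal rank of $\mathcal F_\theta$. Lemmas 6 and 5 now give the error bound. There are $O(\Lambda^2J)=m^{o(1)}$ calls of Algorithm 3, which gives the cost. □

**Proof of Theorem 3.** We first note that

$$H(x)\ge\frac x{x+\pi}\qquad(x\ge0).$$

For $x\le4$ this follows from $H(x)\ge\frac x\pi(1-\frac{x^2}{36})$. For $x\ge4$ it follows from $1-H(x)\le\frac4{\pi x}$.

Let $\omega_0=(1-4\varepsilon)T(c+1)$ and $\Delta=\mathcal L_e-\mathcal Z_e^t$. Since $|\Delta+\mathcal S_e|\le c+1$, Lemma 3(ii) gives, for $e\notin\Gamma$,

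$$\mathcal G_e^t\Delta\ge|\Delta|\big((1-\rho)H(\omega_0|\Delta|)-\rho-\varepsilon\big)\ge\frac{\Phi(\omega_0|\Delta|)}{\omega_0},$$

where

$$\Phi(x)=\frac{(1-\rho)x^2}{x+\pi}-(\rho+\varepsilon)x.$$

For $e\in\Gamma$ the same bound holds after subtracting 3.

Let $\bar x=\omega_0J^{-1}\sum_t\mathbb E\|\mathcal L-\mathcal Z^t\|_1$. The function $\Phi$ is convex on $[0,\infty)$. Apply Lemmas 6 and 4 with $\mathcal F=\mathcal L$, and then Jensen's inequality:

$$\Phi(\bar x)\le3\omega_0(\delta+\Lambda^{-4})\to0.$$

For $\varepsilon<1-2\rho$ this forces $\limsup\bar x\le\pi(\rho+\varepsilon)/(1-2\rho-\varepsilon)$. Since $\mathbb E\|\hat{\mathcal L}-\mathcal L\|_1\le\bar x/\omega_0$, the first inequality of (15) follows for small $\varepsilon$.

The second inequality uses $\alpha\ge\rho/(1-\rho)$ and the monotonicity of $cT(c)$. The cost is that of $J=m^{o(1)}$ calls of Algorithm 3. □

## 5. Discussion

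**Comparison with CTSD.** The error in Theorem 1 tends to zero. Even an exact solution of (2) need not have this property.

**Proposition 7.** *Let $\mathcal L\equiv1/2$, and let each $\mathcal S_e$ equal $c_0$ with probability $\rho$ and 0 otherwise. Fix $c\in[c_0,\infty]$ and $q_0\in(0,1)$, and take $q=\lfloor q_0N\rfloor$ and any $r\ge1$. There is $a>0$ such that, with probability tending to one, no minimizer $(\hat{\mathcal L},\hat{\mathcal S})$ of (2) has $\|\hat{\mathcal L}-\mathcal L\|\le a$.*

**Proof.** Let $Z$ have the law of $\mathcal S_e+\mathcal N_e$. The empirical law of $\mathcal X-\mathcal L$ converges in probability to that of $Z$ in the quadratic Wasserstein distance. If the claim fails, there is a sequence of realizations and minimizers along which this convergence holds and $\|\hat{\mathcal L}-\mathcal L\|\to0$.

Put $\mathcal R=\mathcal X-\hat{\mathcal L}-\hat{\mathcal S}$. Multiples of $\hat{\mathcal L}$ are feasible, so $\langle\mathcal R,\hat{\mathcal L}\rangle=0$. Also $\|\mathcal R\|\le\|\mathcal X-\mathcal L\|$ is bounded. Hence the average entry of $\mathcal R$, which equals $2\langle\mathcal R,\mathcal L\rangle$, tends to 0.

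On the other hand, $\mathcal R$ arises from $\mathcal X-\hat{\mathcal L}$ by soft thresholding, at level $c$, the $q$ entries of largest modulus. Choose $x_0$ with $\mathbb P(|Z|>x_0)=q_0$. Let $f(x)=x$ for $|x|\le x_0$, and $f(x)=\operatorname{sign}(x)(|x|-c)_+$ otherwise. Since $Z$ has a positive density, the average entry of $\mathcal R$ tends to

$$\mathbb Ef(Z)=\rho\int_0^\infty f\,(\gamma_{c_0}-\gamma_{-c_0})>0.$$

This is a contradiction. □

**Scope of the results.** The upper bounds use the Gaussian noise on the corrupted pixels and its known variance. They do not cover arbitrary values that overwrite a pixel after the Gaussian noise is added. Stripes are allowed only on a vanishing fraction of the pixels. Some such limit is needed without further assumptions on $\mathcal L$, since a union of constant column stripes has tubal rank one.

The results are asymptotic and the rates are logarithmic. We make no claim about performance at the image sizes used in [1].

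For long tubes, we have not shown that the exact constant, or the optimal order of the root mean squared error, can be reached in polynomial time. Theorem 3 gives the optimal order only in mean absolute error.

## 6. Conclusion

For bounded low-tubal-rank tensors under independent impulses and Gaussian noise of known variance, the minimax error is asymptotic to $\arcsin(\rho/(1-\rho))/T(c)$. The $l_\infty$ constraint of CTSD lowers this error by a factor bounded away from one exactly when $c=O(\sigma\sqrt{\log m})$, and it changes the rate when $c$ is fixed. When $\log N=m^{o(1)}$, entrywise steps and an inexact t-SVD reach the constant within $1+\epsilon$ if $rn_3=o(\log m/\log\log m)$, and the optimal order in mean absolute error in general.
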